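# Keeping Arms Warm: Adversarial Multi-armed Bandits under Priming Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the priming effect in multi-armed bandits with adversarial rewards. In advertising and recommendation, an item may pay only after it has worn in, which takes up to $a$ showings within the last $N$ rounds. Wear-in has been likened to a switching cost, and a switching cost forces regret of order $T^{2/3}$ over $T$ rounds. We show that wear-in forces this rate exactly when $N\le 2a$. For $N>2a$ and $K$ arms, the minimax regret is $\sqrt{KT}+Ka\sqrt{T/(N+Ka)}$, up to one logarithmic factor. A longer memory thus makes learning easier, and the classical rate $\sqrt{KT}$ returns once $N$ is of order $Ka^2$. Our algorithms are efficient and use only bandit feedback. One of them also attains $\tilde O(\sqrt T)$ regret under wear-out when $N\ge 4a+3$.

## 1 INTRODUCTION

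An advertisement often has to be seen several times before it draws a response. Agrawal and Tulabandhula (2020) built this *priming* effect into the multi-armed bandit (MAB) problem. In their model an arm pays only if it was played often enough in the last $N$ rounds (*wear-in*), and not too often (*wear-out*). They treat stationary rewards and list adversarial models as future work. They also remark that priming acts roughly like a large switching cost.

With stationary rewards little depends on this comparison, because a few switches suffice to find the best arm. With adversarial rewards it matters a great deal, since a switching cost raises the regret from $\sqrt T$ to $T^{2/3}$ (Dekel et al., 2014). Wear-in, however, offers an option that a switching cost does not. The platform can keep several arms worn in and move freely among them, provided it goes on playing all of them, including the bad ones. We ask what this option is worth: *is wear-in really a switching cost, and how does the answer depend on the window?*

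The answer changes abruptly. Suppose an arm pays whenever it was played at least once in the last $N$ rounds. For $N=2$ the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$, even though two arms can be alternated without losing any reward. For $N=3$ it is $\tilde\Theta(\sqrt{KT})$.

The best earlier guarantee we know for this setting comes from mini-batching (Arora et al., 2012). It is of order $T^{2/3}$, which is optimal for general adversaries with bounded memory (Dekel et al., 2014). Tallying bandits (Malik et al., 2022, 2023) also let rewards depend on counts in a window and admit $\sqrt T$ regret, but their reward functions do not change over time.

Several works avoid the $T^{2/3}$ rate under switching costs by enriching the feedback. Shi et al. (2022) obtain $\sqrt T$ regret when the learner holds two arms at once and is charged the loss of only one. Cesa-Bianchi et al. (2026) show that a feedback graph admits $\tilde O(\sqrt T)$ regret exactly when each pair of actions has an endpoint that observes both losses. In our setting a round reveals at most one reward, and the platform bears the loss of every arm it observes.

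Our first algorithm uses a principle from Cesa-Bianchi et al. (2026): reacting to observations inside a phase can pay for the variance of that phase's estimate. Gan (2026) uses the same principle, with a reaction triggered at one random time, to find the exact rate under unit switching costs. Our commit step is a version of this device. We also use log-barrier updates (Foster et al., 2016; Wei and Luo, 2018), and we draw two arms from one distribution as in adversarial dueling bandits (Gajane et al., 2015).

**Our Results and Techniques:** Table 1 summarizes the results.

- For $N>2a$, two arms can be compared in *random* order while both stay worn in. WI-Duel turns this into $\sqrt T$ regret.
- For long windows, WI-Keep keeps each arm worn in with a probability inversely proportional to how far it trails. The cost of this upkeep telescopes, and a lower bound shows that the resulting dependence on $K$, $a$ and $N$ is optimal.
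- For $N\le 2a$, departures from an $N$-periodic schedule cost reward. We exploit this by running the random walk of Dekel et al. (2014) separately in each residue class modulo $N$.

| Window | Regret | Reference |
|---|---|---|
| any $N\ge a$ | $O((aK)^{1/3}T^{2/3})$ | mini-batching |
| $N\le 2a$ | $\tilde\Omega((\kappa K)^{1/3}T^{2/3})$, $\kappa=\max\{1,2a-N\}$ | this work |
| $2a<N\le Ka$ | $\tilde\Theta(\sqrt{KaT})$ | this work |
| $N>2a$, $Ka\le N\le Ka^2$ | $\tilde\Theta(Ka\sqrt{T/N})$ | this work |
| $N>2a$, $N\ge Ka^2$ | $\tilde\Theta(\sqrt{KT})$ | this work |

*Table 1: Minimax regret under wear-in.*

## 2 PROBLEM DEFINITION

There are $K\ge2$ arms and $T\ge 2$ rounds. Before play begins, an adversary fixes a table of rewards $r_{t,j}\in[0,1]$. We write $J_t$ for the arm played in round $t$, and set $J_t=0$, a dummy value, for $t\le0$.

**Priming Effect:** Fix integers $1\le a\le N$ and a wear-in distribution $\xi^D$ on $\{0,\dots,a\}$. The history function is
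$$f_{t,j}=\sum_{s=t-N}^{t-1}\mathbb I[J_s=j].$$
Counting the current round as well would only shift the thresholds by one. Round $t$ proceeds as follows:

- The platform plays $J_t$.
- The user draws an independent threshold $D_t\sim\xi^D$.
- The platform receives and observes only $X_t=r_{t,J_t}\,\mathbb I[f_{t,J_t}\ge D_t]$.

Arm $j$ is *warm* in round $t$ if $f_{t,j}\ge a$, and *cold* otherwise. A warm play always pays $r_{t,J_t}$. Wear-out is added in Section 6.

*Knowledge of the platform:* Our algorithms know $K,T,N$ and $a$. They do not need $\xi^D$.

**Goal:** As in Agrawal and Tulabandhula (2020), the benchmark under wear-in plays one arm throughout and is itself subject to priming. The regret $R_T$ is the expected reward of the best such policy minus $\mathbb E\sum_tX_t$. A constant policy is warm after $a$ rounds. With $G^*=\max_j\sum_tr_{t,j}$, we therefore have
$$G^*-a-\mathbb E\sum_tX_t\;\le\;R_T\;\le\;G^*-\mathbb E\sum_tX_t.\tag{1}$$
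The minimax regret $R_T^*$ is the infimum over policies of the supremum of $R_T$ over tables and distributions $\xi^D$.

## 3 WEAR-IN EFFECT

Assume $N>2a$. A *duel* of arms $I$ and $I'$ takes two consecutive rounds and plays them in a fresh uniformly random order. Its *outcome* is the reward from the play of $I'$ minus the reward from the play of $I$. We allow $I=I'$.

Any $2a+1$ consecutive rounds of dueling contain $a$ whole duels. So after $a$ duels, both arms stay warm for as long as the dueling continues.

> **Algorithm 1: WI-Duel**
>
> **Input:** an integer $n\ge1$. **Initialization:** $p$ is uniform on the arms.
>
> Repeat the following phase of $2(a+n)$ rounds while it fits in the horizon, then play arbitrarily.
>
> 1. *Warm up.* Draw $I,I'$ independently from $p$ and play $a$ duels.
> 2. Toss a fair coin.
>    - Heads: *estimate.* Play $n$ duels, with outcomes $Y_1,\dots,Y_n$. Set $S=\sum_sY_s$.
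>    - Tails: *commit.* Draw $\tau$ uniformly from $\{1,\dots,n\}$ and play $\tau$ duels, with outcomes $Y_1,\dots,Y_\tau$. Choose $I'$ with probability $(1+Y_\tau)/2$, and $I$ otherwise. Play the chosen arm for the rest of the phase. Set $S=0$.
> 3. *Update.* Set $z=S/(8n)$. Replace $p$ by $p'$, where $1/p'_j=(1-z\,\mathbb I[j=I'])/p_j+\nu$. Here $\nu$ is the unique real number that makes $p'$ a positive probability vector.

**Theorem 1.** *If $N>2a$, then WI-Duel with $n=\lceil\sqrt{aT/(K\log T)}\rceil$ has $R_T\le73\sqrt{KaT\log T}$.*

The proof rests on two lemmas. For a given phase, let $g_j$ be the sum of $r_{t,j}$ over the $2n$ rounds after the warm-up. Let $V$ be the platform's reward in those rounds, and let $\hat g_j=4S\,\mathbb I[I'=j]/p_j$.

**Lemma 1.** *All plays after the warm-up are warm. Conditionally on the earlier phases,*
$$\mathbb E\hat g_j=g_j-\langle p,g\rangle,\qquad \mathbb Ez=0,\qquad \mathbb EV\ge\langle p,g\rangle+32n\,\mathbb Ez^2-\tfrac12 .$$

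**Outline of the proof:** The outcomes of the duels are independent, so $\mathbb ES^2$ is large only when the two arms differ substantially over the phase. In that case a single random duel predicts the better arm, and committing to it earns a matching quadratic gain.

**Lemma 2.** *Fix an arm $j$ and let $u=(1-\frac1T)e_j+\frac1{KT}\mathbf 1$. Indexing the phases by $m$, on every trajectory,*
$$\sum_m\langle u,\hat g_m\rangle\le32n\Big(K\log T+\sum_m(z_m+z_m^2)\Big).$$

This is the usual log-barrier inequality. Its quadratic term is cancelled by the gain in Lemma 1. Complete proofs of all results are in Appendix A.2.

## 4 WEAR-IN EFFECT WITH LONG WINDOWS

When $N$ is much larger than $Ka$, all arms can be kept warm together. Doing so forever would cause linear regret, so arms that trail must be allowed to go cold and must be checked occasionally.

Let $\Lambda=\log(2T)$ and assume $T\ge N\ge512K(a+\Lambda)$. Set
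$$\rho=\frac{16(a+\Lambda)}N,\quad H=\max\Big\{N,\Big\lceil\sqrt{NT/\Lambda}\Big\rceil\Big\},\quad c=8\rho H,\quad\eta=\sqrt{\frac{\Lambda}{KT}}+\frac{2\Lambda}H .$$
Playing an arm at rate $\rho$ keeps it warm with high probability. Note that $16\rho K\le\frac12$. In the algorithm below, $L_j-H$ estimates how far arm $j$ trails.

> **Algorithm 2: WI-Keep**
>
> **Initialization:** $L_j=H$ for all $j$. Repeat the following phase until round $T$.
>
> 1. *Select arms.* For this phase, call $j$ *heavy* if $L_j\le4H$ and *light* otherwise. Let $q_j=\min\{1,4H/L_j\}$. Independently for each arm, set $w_j=1/q_j$ with probability $q_j$ (the arm is *awake*), and $w_j=0$ otherwise.
> 2. *Warm up.* Play each of the $K$ arms $a$ times.
> 3. *Play $H$ main rounds.* In each of them:
>    - Let $p_j\propto e^{-\eta L_j}$ on heavy arms and $p_j=0$ on light arms. Let $\gamma_j=cw_j/L_j$ and $\pi_j=p_j/2+\gamma_j$.
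>    - With probability $\pi_j$, make a *recorded* play of arm $j$. With the remaining probability $\frac12-\sum_j\gamma_j$, make an unrecorded play of an arm drawn from $p$.
>    - Set $\hat\ell_j=(1-X_t)/\pi_j$ if the play was a recorded play of $j$, and $\hat\ell_j=0$ otherwise.
>    - Set $\beta=-\frac1\eta\log\sum_jp_je^{-\eta\hat\ell_j}$. Update $L_j\leftarrow L_j+w_j(\hat\ell_j-\beta)$ for all $j$.

**Theorem 2.** *If $T\ge N\ge512K(a+\Lambda)$, then WI-Keep has*
$$R_T=O\Big(\sqrt{KT}\,\log T+Ka\sqrt{\tfrac{T\log T}{N}}\Big).$$

We first check that the algorithm is well defined.

**Lemma 3.** *Whatever the feedback, every phase has a heavy arm, and at all times $0\le\beta\le2$, $\;L_j\ge H-\Lambda/\eta\ge H/2$ and $\gamma_j\le16\rho$.*

We analyze the *ideal game*, in which every play in a main round returns $r_{t,J_t}$.

**Lemma 4.** *In the ideal game, all plays in main rounds are warm with probability at least $1-1/T$.*

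**Lemma 5.** *Let $\ell_{t,j}=1-r_{t,j}$. In the ideal game, for every arm $j$ and with sums over main rounds,*
$$\mathbb E\sum_t\big(\langle p_t,\ell_t\rangle-\ell_{t,j}\big)\le\frac\Lambda\eta+\eta KT,\tag{2}$$
$$\mathbb E\sum_t\gamma_{t,j}\big(\ell_{t,j}-\langle p_t,\ell_t\rangle\big)\le8\rho H\log\Big(1+\frac TH\Big)+\frac{4T}H.\tag{3}$$

**Outline of the proof:** The unrecorded plays make the evolution of the heavy arms independent of which light arms are awake. This makes the update of $L_j$ unbiased and gives (2). The sum in (3) is the upkeep of arm $j$. Since $\gamma_j$ is proportional to $1/L_j$, each term is controlled by the expected increment of $c\log L_j$, and these increments telescope.

## 5 LOWER BOUNDS

The first bound matches the second term of Theorem 2 up to logarithms and holds for every window.

**Theorem 3.** *Let $D_t\equiv a$ and $T\ge16(N+Ka)$. For every policy there is a table with*
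$$R_T\ge2^{-10}Ka\sqrt{\frac T{N+Ka}}-a .$$

**Outline of the proof:** We hide an interval of high rewards in a slightly inferior arm, a standard device for non-stationary bandits (Garivier and Moulines, 2011). Each check of an arm requires either warming it up again or having kept it warm. We choose the gap so that both options cost $\Omega(a)$.

The second bound shows that the condition $N>2a$ is necessary.

**Theorem 4.** *Let $N\le2a$ and $T\ge\max\{4,Ka\}$. For every policy there is a table with*
$$R_T\ge\frac{(\alpha K)^{1/3}T^{2/3}}{256\log_2(2T)}-2a,$$
*in each of the following cases:*

*(i) $\xi^D$ is arbitrary and $\alpha=\mathbb P(D_t=a)>0$;*

*(ii) $D_t\equiv a$ and $\alpha=2a-N>0$.*

Let $Q_M=\#\{t\in[1,T]:J_t\ne J_{t-M}\}$ be the number of changes at lag $M$, and let $U$ be the number of cold plays. At $N=2a$ an ordinary switch can be free, but changes at lag $N$ cannot.

**Lemma 6.** *If $N\le2a$, then every sequence of plays satisfies $Q_N\le2U+a$.*

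The next lemma extends the lower bound of Dekel et al. (2014), which is the case $M=1$, to every lag.

**Lemma 7.** *Let $M\ge1$, $\lambda>0$ and $T\ge\max\{4,\lambda K\}$. For every strategy in the MAB problem without priming, there is a table with entries in $[\frac14,1]$ such that*
$$G^*-\mathbb E\sum_tr_{t,J_t}+\lambda\,\mathbb EQ_M\ge\frac{(\lambda K)^{1/3}T^{2/3}}{128\log_2(2T)} .$$

Combining the four theorems gives the rates in Table 1.

**Corollary 1.** *There is a universal constant $C$ such that the following holds for all $T\ge C(N+Ka)$. If $N>2a$, then*
$$\frac\Gamma C\le R_T^*\le C\,\Gamma\log T,\qquad\text{where }\ \Gamma=\sqrt{KT}+Ka\sqrt{\frac T{N+Ka}} .$$
*If $N\le2a$, then with $\kappa=\max\{1,2a-N\}$,*
$$\frac{(\kappa K)^{1/3}T^{2/3}}{C\log T}\le R_T^*\le C(aK)^{1/3}T^{2/3}.$$

The dichotomy also holds for each wear-in distribution separately. It is decided by the top of the support, however small the mean may be.

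**Corollary 2.** *Fix $K$, $N$ and $\xi^D$, and let $a\ge1$ be the largest point in the support of $\xi^D$. As $T\to\infty$, the minimax regret over tables is $\tilde\Theta(\sqrt T)$ if $a<N/2$, and $\tilde\Theta(T^{2/3})$ otherwise.*

## 6 WEAR-IN AND WEAR-OUT EFFECTS

Now let $X_t=r_{t,J_t}\,\mathbb I[Z_t\ge f_{t,J_t}\ge D_t]$. The wear-out threshold satisfies $Z_t\ge N/2$ and is an integer, as in Agrawal and Tulabandhula (2020).

**Benchmark Policy:** We compare with the best *compound arm* $(i,j)$, $i\neq j$, which plays $i$ in odd rounds and $j$ in even rounds. We credit it with its full reward, without any priming losses. This benchmark is at least as strong as theirs, which plays two arms with equal probability.

**Corollary 3.** *If $N\ge4a+3$, then WI-Duel run on compound arms has regret $O(K\sqrt{aT\log T})$ against this benchmark.*

Up to the factor $\sqrt a$, this is the leading term of their stochastic bound, now for adversarial rewards.

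## 7 CONCLUSION

Against an oblivious adversary, wear-in produces the $T^{2/3}$ rate of a switching cost exactly when $N\le2a$. For all longer windows we determined the minimax regret up to one logarithmic factor. The price of wear-in is a factor $\sqrt a$ up to $N\approx Ka$, and it disappears at $N\approx Ka^2$.

Two questions remain open. For $N\le2a$ our bounds match up to a logarithm in $K$ and $T$, but they match in $a$ only when $2a-N=\Omega(a)$. Under wear-out, we do not know whether the window condition or the dependence on $K$ in Corollary 3 is optimal.

## References

- P. Agrawal and T. Tulabandhula. Learning by repetition: stochastic multi-armed bandits under priming effect. UAI, 2020.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
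- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: robustness of fast convergence. NeurIPS, 2016.
- P. Gajane, T. Urvoy and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. ICML, 2015.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
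- D. Malik, Y. Li and A. Singh. Complete policy regret bounds for tallying bandits. COLT, 2022.
- D. Malik, C. Igoe, Y. Li and A. Singh. Weighted tallying bandits: overcoming intractability via repeated exposure optimality. ICML, 2023.
- M. Shi, X. Lin and L. Jiao. Power-of-2-arms for bandit learning with switching costs. MobiHoc, 2022.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

## A APPENDIX

### A.1 PRELIMINARIES

We use two results on the adversarial MAB problem without priming, with rewards in $[0,1]$.

**Fact 1** (Auer et al., 2002). Every strategy has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ on some table.

**Fact 2** (Audibert and Bubeck, 2009). Some strategy has expected regret $O(\sqrt{KT})$ on every table.

We also use the inequality $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, and the identity
$$f_{t+1,j}=f_{t,j}+\mathbb I[J_t=j]-\mathbb I[J_{t-N}=j].\tag{4}$$
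In particular, playing an arm never lowers its count.

### A.2 ADDITIONAL PROOFS

**Proof of Lemma 1.** At any round of a duel after the warm-up, the previous $a$ whole duels lie within the last $2a+1\le N$ rounds. Hence both arms are warm. The same holds at the moment of committing, and by (4) the chosen arm then stays warm.

Condition on $I,I'$, and split the $2n$ rounds into $n$ consecutive pairs. Let $\bar r_{s,j}$ be the average reward of arm $j$ over pair $s$. Put
$$\delta_s=\bar r_{s,I'}-\bar r_{s,I},\qquad\Delta=\sum_s\delta_s=\tfrac12(g_{I'}-g_I).$$
The outcomes $Y_s\in[-1,1]$ are independent with means $\delta_s$. An estimation phase has probability $\frac12$, so
$$\mathbb E[S\mid I,I']=\Delta/2,\qquad\mathbb E[S^2\mid I,I']\le(\Delta^2+n)/2 .$$
Averaging the first identity over $I\sim p$ gives $\mathbb E\hat g_j=g_j-\langle p,g\rangle$. Since $z=\langle p,\hat g\rangle/(32n)$, it follows that $\mathbb Ez=0$. The second bound gives
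$$32n\,\mathbb Ez^2=\frac{\mathbb ES^2}{2n}\le\frac{\mathbb E\Delta^2}{4n}+\frac14.\tag{5}$$

A duel in pair $s$ has expected reward $\bar r_{s,I}+\bar r_{s,I'}$. In a commit phase, given $\tau$, a pair $s>\tau$ has expected reward
$$(1+\delta_\tau)\bar r_{s,I'}+(1-\delta_\tau)\bar r_{s,I}=\bar r_{s,I}+\bar r_{s,I'}+\delta_\tau\delta_s .$$
Therefore
$$\mathbb E[V\mid I,I']=\frac{g_I+g_{I'}}2+\frac1{2n}\sum_{\tau<s}\delta_\tau\delta_s\ge\frac{g_I+g_{I'}}2+\frac{\Delta^2-n}{4n}.$$
Average over $I,I'$ and apply (5). ∎

**Proof of Lemma 2.** In one phase, write
$$x_k=1/p_k,\qquad \tilde x_k=x_k-\hat g_k/(32n),\qquad x'_k=\tilde x_k+\nu=1/p'_k.$$
We have $|z|\le\frac18$, $\tilde x_{I'}=(1-z)x_{I'}$, and $\tilde x_k=x_k$ for $k\neq I'$. Using $\log y\ge1-1/y$,
$$\sum_k\log\frac{x'_k}{\tilde x_k}\ge\sum_k\frac\nu{x'_k}=\nu,\qquad\sum_k\log\frac{\tilde x_k}{x_k}=\log(1-z)\ge-z-z^2 .$$
Thus $\nu\le\sum_k\log(x'_k/x_k)+z+z^2$.

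Initially $x_k=K$. Let $x^\circ$ be the final vector. Summing the updates gives
$$\frac1{32n}\sum_m\langle u,\hat g_m\rangle=K-\langle u,x^\circ\rangle+\sum_m\nu_m\le\sum_k\Big(1-u_kx_k^\circ+\log\frac{x^\circ_k}K\Big)+\sum_m(z_m+z_m^2).$$
Since $\log y\le y-1$, the $k$-th summand is at most $\log\frac1{Ku_k}\le\log T$. ∎

**Proof of Theorem 1.** We may assume $T\ge Ka\log T$, as otherwise the bound exceeds $T$. There are $m^*\le T/(2n)$ phases.

Fix an arm $j$, and note that $\sum_m\langle u,g_m\rangle\ge\sum_mg_{m,j}-1$. Taking expectations in Lemma 2 and applying Lemma 1 gives
$$\sum_mg_{m,j}-\mathbb E\sum_mV_m\le1+32nK\log T+m^*/2 .$$
The warm-ups and the leftover rounds number at most $2am^*+2(a+n)$. Hence
$$G^*-\mathbb E\sum_mV_m\le32nK\log T+(a+\tfrac14)\frac Tn+2a+2n+1 .\tag{6}$$
Our assumption gives $n\le2\sqrt{aT/(K\log T)}$. So the right side is at most $(64+\frac54+4+3)\sqrt{KaT\log T}$. Now apply (1). ∎

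**Proof of Lemma 3.** We argue by induction over rounds. Since $\hat\ell\ge0$ and $\pi_j\ge p_j/2$, Jensen's inequality gives $0\le\beta\le\langle p,\hat\ell\rangle\le2$.

Consider a light arm whose value at the start of the phase is $L_j^0>4H$. Its weight satisfies $w_j\le L_j^0/(4H)$. Throughout the phase, therefore,
$$L_j\ge L_j^0-2w_jH\ge L_j^0/2>2H,\qquad\gamma_j\le c/(2H)=4\rho .$$

Let $\Psi=\sum_je^{-\eta(L_j-H)}$, which starts at $K$. Heavy arms have $w_j=1$, so by the definition of $\beta$ their total contribution to $\Psi$ is constant during a phase. The contribution of the light arms stays in $[0,Ke^{-\eta H}]$, and $e^{-\eta H}\le1/(4T^2)$. There are at most $T$ phases, so $K/2\le\Psi\le2K$ at all times.

The upper bound on $\Psi$, together with $K\le T$, gives $L_j\ge H-\Lambda/\eta\ge H/2$. Hence $\gamma_j\le2c/H=16\rho$ for heavy arms. The lower bound on $\Psi$ gives $\min_jL_j\le H+(\log2)/\eta\le 2H$, so a heavy arm exists.

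Finally, $\sum_j\gamma_j\le16\rho K\le\frac12$, so the sampling rule is valid. ∎

In the next two proofs, $\mathbb E_t$ conditions on everything before round $t$, including the current weights $w$. In the ideal game $\mathbb E_t\hat\ell_{t,j}=\ell_{t,j}$ for every awake arm $j$.

**Proof of Lemma 4.** Only awake arms are played in main rounds. Fix a phase and an awake arm $j$, and put $v_t=L_{t,j}/w_j$. This quantity starts the phase at or below $4H$, and $v_{t+1}\le v_t+\hat\ell_{t,j}$.

Let $\sigma$ be the first main round of the phase with $v_\sigma>8H$, or $\infty$ if there is none. For $t<\sigma$ we have $\pi_{t,j}\ge c/v_t\ge\rho$. So $\rho\hat\ell_{t,j}\in[0,1]$, and
$$\mathbb E_te^{\rho\hat\ell_{t,j}}\le1+(e-1)\rho\le e^{2\rho}.$$
If $\sigma<\infty$, then $\sum_{t<\sigma}\hat\ell_{t,j}>4H$. Markov's inequality gives $\mathbb P(\sigma<\infty)\le e^{2\rho H-4\rho H}\le e^{-3\Lambda}$.

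Let $h=\lfloor N/2\rfloor\ge N/3$ and $B_t=\mathbb I[J_t=j\text{ or }t\ge\sigma]$, so that $\mathbb E_tB_t\ge\rho$. For any $h$ consecutive main rounds of the phase,
$$\mathbb P\Big(\sum B_t<a\Big)\le e^a\,\mathbb Ee^{-\sum B_t}\le e^{a-(1-1/e)\rho h}\le e^{-3\Lambda}.$$

Over all arms, phases and intervals, these bad events have total probability at most $2KTe^{-3\Lambda}\le1/T$. Suppose none occurs. In the first $h$ main rounds of a phase, the window contains the whole warm-up, because $Ka+h\le N$. In each later main round, it contains the previous $h$ main rounds, and these include at least $a$ plays of every awake arm. ∎

**Proof of Lemma 5.** The main rounds occupy fixed positions in time. Condition on the history before a phase.

Consider the sequence that lists, for each main round, which heavy arm (if any) had a recorded play. This sequence determines the heavy values $L_k$, the vectors $p_t$ and the numbers $\beta_t$. Its next entry is $k$ with probability $p_k/2+c/L_k$, whatever $w$ is. So the sequence is independent of $w$, and hence so is $\beta_t$.

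Since $\mathbb Ew_j=1$, we get $\mathbb E[w_j(\hat\ell_{t,j}-\beta_t)]=\ell_{t,j}-\mathbb E\beta_t$. The final value $L_j^\circ$ therefore satisfies
$$\mathbb EL_j^\circ=H+\sum_t(\ell_{t,j}-\mathbb E\beta_t)\le H+T.\tag{7}$$

The inequalities $\log y\le y-1$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give $\beta\ge\langle p,\hat\ell\rangle-\frac\eta2\sum_kp_k\hat\ell_k^2$. Also $\mathbb E_t\sum_kp_k\hat\ell_k^2\le2K$. Thus
$$\langle p_t,\ell_t\rangle-\eta K\le\mathbb E_t\beta_t\le\langle p_t,\ell_t\rangle.\tag{8}$$
Combining the equality in (7), the left side of (8), and the bound $L_j^\circ\ge H-\Lambda/\eta$ proves (2).

For (3), let $y_t=\gamma_{t,j}(\hat\ell_{t,j}-\beta_t)/c$. Round $t$ multiplies $L_j$ by exactly $1+y_t$. We have $\gamma_{t,j}\hat\ell_{t,j}\le1$ and $\gamma_{t,j}\le16\rho\le\frac14$. Hence $|y_t|\le1/c\le\frac12$, and
$$c^2\,\mathbb E_ty_t^2\le\gamma_{t,j}+4\gamma_{t,j}^2\le32\rho .$$
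By the right side of (8), $\gamma_{t,j}(\ell_{t,j}-\langle p_t,\ell_t\rangle)\le c\,\mathbb E_ty_t$. Using $y\le\log(1+y)+y^2$, the left side of (3) is at most
$$c\,\mathbb E\log(L_j^\circ/H)+32\rho T/c .$$
Jensen's inequality and (7) now give (3). ∎

**Proof of Theorem 2.** Run the real and ideal games with the same randomness. On the event of Lemma 4 they coincide in all main rounds. So their expected rewards in those rounds differ by at most $1$.

The conditional expected loss of a main round in the ideal game is
$$\langle p_t,\ell_t\rangle+\sum_j\gamma_{t,j}(\ell_{t,j}-\langle p_t,\ell_t\rangle).$$
The warm-ups take at most $Ka(T/H+1)$ rounds. By (1) and Lemma 5,
$$R_T\le\frac\Lambda\eta+\eta KT+8K\rho H\log\Big(1+\frac TH\Big)+\frac{4KT}H+Ka\Big(\frac TH+1\Big)+1 .$$

We have $T/H\le\sqrt{\Lambda T/N}$. We also have $H\log(1+T/H)\le2\sqrt{NT\Lambda}$. If $H=N$ this follows from $\log(1+y)\le\sqrt y$, and otherwise it follows from $H\le2\sqrt{NT/\Lambda}$. Since $T\ge N$, we obtain
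$$R_T=O\big(\sqrt{\Lambda KT}+K(a+\Lambda)\sqrt{\Lambda T/N}\big).$$
Finally, $N\ge K\Lambda$ gives $K\Lambda\sqrt{\Lambda T/N}\le\Lambda\sqrt{KT}$. ∎

**Proof of Theorem 3.** Let $h=\lceil\sqrt{T(N+Ka)}\rceil$, so that $N\le h\le T/2$. Let $\Delta=h/(8T)$. Cut the horizon into $m=\lfloor T/(2h)\rfloor\ge T/(4h)$ blocks of length $2h$, and let $\mathcal I_k$ be the second half of block $k$.

The *null table* gives arm 1 the constant reward $\frac12$ and every other arm $\frac12-\Delta$. For $j\ge2$, table $(j,k)$ differs from it only in that $r_{t,j}=1$ on $\mathcal I_k$.

Let $A_{j,k}$ be the event that arm $j$ has a warm play in $\mathcal I_k$. Cold plays return $0$, so the two tables produce the same feedback until this event happens. Its probability is therefore the same under both.

*Case (a): $\mathbb P(A_{j,k})\le\frac12$ for some $j,k$.* Under table $(j,k)$ we have $G^*\ge T/2-\Delta T+h/2$. The platform earns at most $T/2+h/4$ in expectation. By (1) and $h^2\ge KaT$,
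$$R_T\ge h/8-a\ge KaT/(8h)-a.$$

*Case (b): $\mathbb P(A_{j,k})>\frac12$ for all $j,k$.* Use the null table, and measure costs relative to the reward $\frac12$. Every play of an arm $j\ge2$ costs at least $\Delta$, and a cold play costs $\frac12$.

Suppose $j$ has a warm play at $t\in\mathcal I_k$. Consider the counts $f_{t-iN,j}$ for $0\le i<\lfloor h/N\rfloor$. They refer to disjoint windows inside block $k$.

- If all of them are at least $a/2$, then $j$ is played at least $ah/(4N)$ times in the block. This costs at least $ah^2/(32NT)\ge a/32$.
- Otherwise, the count of $j$ rises within the block from below $a/2$ to at least $a$. By (4) this takes more than $a/2$ cold plays of $j$, which cost at least $a/4$.

These costs add over the pairs $(j,k)$. Hence
$$R_T\ge\frac{(K-1)m}2\cdot\frac a{32}-a\ge\frac{KaT}{512h}-a .$$

In both cases the theorem follows from $h\le2\sqrt{T(N+Ka)}$. ∎

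**Proof of Lemma 6.** Let $\Phi_t=\sum_j\max\{f_{t,j}-a,0\}$. Then $\Phi_1=0$ and $\Phi_t\le N-a\le a$. By (4), $\Phi$ changes only in rounds with $J_t\ne J_{t-N}$.

If the play in such a round is warm, the term of $J_t$ rises by one. Every other arm has count at most $N-a\le a$, so its term stays zero, and $\Phi$ rises by exactly one. If the play is cold, $\Phi$ falls by at most one.

So at most $U+a$ of these rounds are warm, and at most $U$ are cold. ∎

**Proof of Lemma 7.** Let $d=\lfloor\log_2T\rfloor+1\ge3$. Set $\sigma=1/(8d)$ and $\epsilon=(\lambda K/T)^{1/3}/(8d)\le\frac14$.

*The tables.* Let $2^{v(t)}$ be the largest power of two dividing $\lceil t/M\rceil$, and define the parent $\phi(t)=t-M2^{v(t)}$. Set $W_t=0$ for $t\le0$, and $W_t=W_{\phi(t)}+\zeta_t$ with independent $\zeta_t\sim\mathcal N(0,\sigma^2)$. Each $W_t$ is a sum of at most $d$ of these variables, so
$$\mathbb P\big(\max_t|W_t|>\tfrac14\big)\le2Te^{-2d}\le\tfrac18 .$$
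Under $\mathbb P_j$, let $\tilde r_{t,i}=\frac12+W_t+\epsilon\,\mathbb I[i=j]$, and obtain $r$ by clipping $\tilde r$ to $[\frac14,1]$. Under $\mathbb P_0$, no arm has the bonus $\epsilon$.

*The information.* Fix the strategy's internal randomness, and reveal to it the unclipped values $O_t=\tilde r_{t,J_t}$. Put $O_t=\frac12$ for $t\le0$. Under $\mathbb P_j$ and given the past, $O_t$ is Gaussian with variance $\sigma^2$ and mean
$$O_{\phi(t)}+\epsilon\big(\mathbb I[J_t=j]-\mathbb I[J_{\phi(t)}=j]\big).$$
Under $\mathbb P_0$ the mean is $O_{\phi(t)}$.

If $J_t\ne J_{\phi(t)}$, there is a change at lag $M$ in some round $t'\equiv t\pmod M$ with $\phi(t)<t'\le t$. A given $t'$ serves at most one $t$ for each of the $d$ possible values of $v(t)$.

Let $\tau\le T$ be the last round by which at most $\epsilon T/\lambda$ changes at lag $M$ have occurred. The event $\{t\le\tau\}$ is determined by $O_1,\dots,O_{t-1}$. Applying the chain rule to the observations stopped at $\tau$ gives
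$$\sum_{j=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\epsilon^2}{2\sigma^2}\cdot2\,\mathbb E_0\#\{t\le\tau:J_t\ne J_{\phi(t)}\}\le\frac{\epsilon^2}{\sigma^2}\cdot\frac{d\epsilon T}\lambda=\frac K8 .$$

*The regret.* Let $A_j$ be the event that $Q_M\le\epsilon T/\lambda$ and arm $j$ is played more than $T/2$ times. These events are disjoint and are determined by the stopped observations. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_j\mathbb P_j(A_j)\le\frac1K+\frac14\le\frac34 .$$
Under $\mathbb P_j$, the quantity $\sum_t(r_{t,j}-r_{t,J_t})+\lambda Q_M$ is always nonnegative. It is at least $\epsilon T/2$ when $A_j$ fails and $\max_t|W_t|\le\frac14$. For a uniformly random $j$, this happens with probability at least $\frac18$, so the expectation is at least $\epsilon T/16$.

Average over the internal randomness, and then fix a table that attains the average. The bound follows from $d\le\log_2(2T)$. ∎

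**Proof of Theorem 4.** (i) A policy under priming defines an ordinary bandit strategy, which simulates the thresholds itself. Apply Lemma 7 with $M=N$ and $\lambda=\alpha/8$.

Each cold play forfeits a reward of at least $\frac14$ with conditional probability at least $\alpha$. By Lemma 6,
$$\mathbb E\sum_tX_t\le\mathbb E\sum_tr_{t,J_t}-\frac\alpha4\,\mathbb EU\le\mathbb E\sum_tr_{t,J_t}-\frac\alpha8(\mathbb EQ_N-a).$$
The claim follows from (1).

(ii) Define an ordinary strategy $J'$ that plays $J_t$ when that play is warm and otherwise repeats its previous arm, starting from arm 1. It can simulate the policy, because cold plays return $0$.

After a warm play of arm $i$, every other arm has count at most $N-a$, by (4). So at least $2a-N=\alpha$ cold plays separate successive warm plays of different arms. The number of changes of $J'$ at lag 1 therefore satisfies $Q_1\le2+U/\alpha$. For tables in $[\frac14,1]$,
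$$\sum_tX_t\le\sum_tr_{t,J'_t}-\frac U4\le\sum_tr_{t,J'_t}-\frac\alpha4(Q_1-2).$$
Apply Lemma 7 to $J'$ with $M=1$ and $\lambda=\alpha/4$. Then use (1) and $\alpha\le a$. ∎

**Proof of Corollaries 1 and 2.** *Lower bounds.* A policy under priming is an ordinary bandit strategy that discards some rewards. So Fact 1 and (1) give a table with $R_T\ge\sqrt{KT}/20-a$, for every $\xi^D$.

For $C\ge2^{20}$, Theorem 3 gives $R_T^*\ge a$. This absorbs the additive terms in the bound just stated and in Theorems 3 and 4. The lower bounds of Corollary 1 follow, using Theorem 4(i) with $\alpha=1$ when $N=2a$.

*Upper bound for $N>2a$.* If $N\ge512K(a+\Lambda)$, use Theorem 2. Otherwise use Theorem 1, in one of two ways:

- If $a\le\Lambda$, then $\sqrt{KaT\log T}\le\Lambda\sqrt{KT}$.
- If $a>\Lambda$, then $N+Ka\le1025Ka$, so $\sqrt{KaT}=O(\Gamma)$.

*Upper bound for $N\le2a$.* This is mini-batching. Play one arm in each block of $B=\lceil a^{2/3}(T/K)^{1/3}\rceil\ge2a$ rounds. Feed the average reward of the block's last $B-a$ rounds to the strategy of Fact 2. The regret is $O(\sqrt{KTB}+aT/B+B)=O((aK)^{1/3}T^{2/3})$.

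Corollary 2 follows from the first lower bound above, Theorem 1, Theorem 4(i) and mini-batching. ∎

**Proof of Corollary 3.** Group the rounds into double rounds, each of which plays one compound arm. This gives a game with $K(K-1)$ arms and $\lfloor T/2\rfloor$ rounds, in which $(i,j)$ has reward $(r_{2t-1,i}+r_{2t,j})/2$. Run WI-Duel in this game with window $2a+1$.

A double round contains each arm at most once. Hence $f_{t,J_t}\le\lceil N/2\rceil\le Z_t$, and wear-out never occurs.

The previous $2a+1$ double rounds always lie within the last $4a+3\le N$ rounds. So whenever a compound arm is warm in the new game, both of its plays are warm in the original one.

WI-Duel uses only the rewards of warm plays, and (6) credits it only with those rewards. The bound of Theorem 1 therefore applies, and the regret is at most $146\sqrt{K^2a(T/2)\log T}+O(1)$. ∎
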